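# An Inexact Riemannian Gradient Descent Algorithm on the Stiefel Manifold with O(log log(1/ε)) Newton–Schulz Iterations in Total

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su and Huang showed that one Newton–Schulz iteration per step can replace the retraction in gradient descent on the Stiefel manifold. We ask how many Newton–Schulz iterations the whole run needs. We give a penalty-free line-search method that, for every real-analytic objective, reaches an $\varepsilon$-stationary point with $O(\log\log(1/\varepsilon))$ of them. For Łojasiewicz exponent $\theta$, each run uses at most $\log\log(1/\varepsilon)/\log(1/\theta)+O(1)$. When $\theta=1/2$, as in principal component analysis, this is the cost of a single accurate retraction up to an additive constant, and the method keeps the linear convergence factor guaranteed for exact Riemannian gradient descent. The count is optimal, including its leading constant, among all ways of interleaving corrections with gradient steps whose step sizes lie in a fixed interval. Without a Łojasiewicz inequality, $K$ gradient steps and $N$ corrections must satisfy $K(N+1)=\Omega(\varepsilon^{-3})$ in the worst case, which the method also attains. A stochastic version with step sizes of order $1/k$ uses at most $\log_2\log K+O(1)$ Newton–Schulz iterations in $K$ steps.

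**Keywords:** Stiefel manifold, infeasible methods, Newton–Schulz iteration, Łojasiewicz inequality, lower bounds

## 1 Introduction

We study the problem

$$\min_{X\in \mathrm{St}(p,n)} f(X),\qquad \mathrm{St}(p,n)=\{X\in\mathbb R^{n\times p}:X^TX=I_p\},\tag{1.1}$$

where $f$ has a locally Lipschitz gradient on $\mathbb R^{n\times p}$. In many instances $f$ is a polynomial. Examples are the Procrustes problem, principal component analysis (PCA), and the simplified Kohn–Sham model in [1].

Feasible methods for (1.1) follow each tangent step with a retraction [2]. The polar retraction can be computed by repeating the Newton–Schulz map $\Psi(X)=\frac12X(3I_p-X^TX)$. One such retraction, computed to accuracy $\varepsilon$, takes $\log_2\log(1/\varepsilon)+O(1)$ applications of $\Psi$.

Infeasible methods use a cheaper move toward the manifold. The landing method [3, 4] and its recent variants [5, 6] add a normal component to each step. Xiao, Liu and Yuan [7], Javaloy and Vergari [8], and Su and Huang [1] apply $\Psi$ once after each tangent step. The method of [1] allows adaptive step sizes. It has an iteration bound with exponent arbitrarily close to $8/3$, and it converges linearly under a local Polyak–Łojasiewicz (PŁ) condition. All of these methods correct feasibility at every step, so even linear convergence gives only an $O(\log(1/\varepsilon))$ bound on the number of corrections.

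For general equality constraints, some methods decide at each iteration whether to make a normal step [9]. The closest to ours is ADSWITCH of Gratton and Toint [10]. It needs $O(\varepsilon^{-2})$ iterations, and [10, Lemma 3.9] implies that $O(\varepsilon^{-1})$ of them are normal steps. In convex optimization, methods with few projections are known [11, 12], but they use a penalty for the constraint between projections.

To our knowledge, the number of corrections that (1.1) actually requires has not been determined. Our contributions are the following.

- **A doubly logarithmic bound.** If $f$ is real-analytic on the manifold, then $O(\log\log(1/\varepsilon))$ Newton–Schulz iterations suffice, uniformly over initial points. Each run uses at most $\log\log(1/\varepsilon)/\log(1/\theta)+O(1)$ (Theorem 3.6). The limit may be degenerate or a saddle point.
- **No loss of speed.** The method accepts any safeguarded initial step size and needs no problem constants. It takes $O(\varepsilon^{-2})$ gradient steps. Under the Łojasiewicz inequality its iterates converge at the rates known for exact Riemannian gradient descent (Theorems 3.7 and 3.8).
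- **Matching lower bounds.** The constant $1/\log(1/\theta)$ cannot be improved for step sizes in a fixed interval (Theorem 5.1). For objectives that only have a Lipschitz gradient, $\Omega(\varepsilon^{-1})$ corrections are necessary when $O(\varepsilon^{-2})$ gradient steps are used (Theorem 5.2). Both bounds hold even if every correction is an exact projection.
- **A stochastic version.** For step sizes of order $k^{-\nu}$, our bound on the number of Newton–Schulz iterations in $K$ steps drops from a power of $K$ to $O(\log\log K)$ as $\nu$ passes $2/3$ (Theorem 4.2).

Section 2 fixes notation. Sections 3 and 4 treat the deterministic and stochastic algorithms, Section 5 proves the lower bounds, and Section 6 concludes. The technical lemmas are proved in the appendix.

## 2 Notation and preliminaries

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, $\|\cdot\|_2$ for the spectral norm, and $\operatorname{skew}(M)=(M-M^T)/2$. The letters $C$ and $c$ denote positive constants that may change from line to line. Put $\mathrm{St}=\mathrm{St}(p,n)$ and

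$$E(X)=X^TX-I_p,\qquad \delta(X)=\|E(X)\|,\qquad \mathrm{St}^{0.5}=\{X:\delta(X)\le\tfrac12\}.$$

The convex set $\mathcal B=\{X:\|X\|_2^2\le 3/2\}$ contains $\mathrm{St}^{0.5}$. The polar factor of $X$ is $\mathrm P(X)=X(X^TX)^{-1/2}$.

As in [1, 4], the Riemannian gradient is extended off the manifold by

$$A(X)=\operatorname{skew}(\nabla f(X)X^T),\qquad g(X)=A(X)X.$$

For $X\in\mathcal B$,

$$\langle\nabla f(X),g(X)\rangle=\|A(X)\|^2\ge\tfrac23\|g(X)\|^2.\tag{2.1}$$

A point is *$\varepsilon$-stationary* if $e(X):=\max\{\|g(X)\|,\delta(X)\}\le\varepsilon$, and *stationary* if $e(X)=0$.

The following facts are standard and are proved in Section 7.1.

**Lemma 2.1.** Let $X\in\mathrm{St}^{0.5}$ and $E=E(X)$. If $V=\Omega X$ with $\Omega$ skew-symmetric, then

$$E(X+V)=E+V^TV.\tag{2.2}$$

Moreover,

$$E(\Psi(X))=-\tfrac34E^2+\tfrac14E^3,\qquad \delta(\Psi(X))\le\delta(X)^2,\tag{2.3}$$

and $\mathrm P(\Psi(X))=\mathrm P(X)$, $\|X-\mathrm P(X)\|\le\delta(X)$, and $\|\Psi(X)-X\|\le\frac58\delta(X)$.

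## 3 An inexact Riemannian gradient descent algorithm with few Newton–Schulz iterations (IRGD-StieFNS)

Algorithm 1 measures progress by

$$\varphi(X)=f(X)-\tfrac12\langle X^T\nabla f(X),E(X)\rangle.$$

This is the Fletcher-type function of [13] without its penalty term. It uses only the two $p\times p$ matrices that are needed to form $g(X)$.

> **Algorithm 1 (IRGD-StieFNS)**
>
> **Input:** $X_0\in\mathrm{St}^{0.5}$, $0<\alpha_-\le\alpha_+$, and $\sigma,\lambda\in(0,1)$. Set $t_0=1/3$ and $b=2\sigma/(3\alpha_+)$.
>
> For $k=0,1,2,\dots$:
>
> 1. Compute $g_k=g(X_k)$ and $\delta_k=\delta(X_k)$. Choose any $\bar\alpha_k\in[\alpha_-,\alpha_+]$ and set $\alpha_k=\min\{\bar\alpha_k,t_k/\|g_k\|\}$, with $t_k/0=\infty$.
> 2. While $\alpha_k\|g_k\|>\delta_k$ and $\varphi(X_k-\alpha_kg_k)>\varphi(X_k)-\sigma\alpha_k\langle\nabla f(X_k),g_k\rangle$, replace $\alpha_k$ by $\lambda\alpha_k$.
> 3. *(Gradient step.)* If $\alpha_k\|g_k\|>\delta_k$, set $X_{k+1}=X_k-\alpha_kg_k$ and $t_{k+1}=t_k$.
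> 4. *(Correction.)* Otherwise set $X_{k+1}=\Psi(X_k)$. Set $t_{k+1}=t_k/2$ if $\varphi(X_{k+1})>\varphi(X_k)+b\delta_k/8$, and $t_{k+1}=t_k$ if not.

Thus $\Psi$ is applied only when the line search finds no acceptable step longer than the infeasibility. The comparison of $\alpha_k\|g_k\|$ with $\delta_k$ is the switching test of [10], used here inside an Armijo search. The initial step size $\bar\alpha_k$ may be a clipped Barzilai–Borwein step, as in [1].

Let $\mathcal G$ and $\mathcal C$ be the index sets of gradient steps and corrections. Write $e_k=e(X_k)$, $A_k=A(X_k)$, $Q_k=\mathrm P(X_k)$ and $d_k=\alpha_k\|g_k\|$. We bound

$$K(\varepsilon)=\#\{k\in\mathcal G:e_k>\varepsilon\},\qquad N(\varepsilon)=\#\{k\in\mathcal C:e_k>\varepsilon\}.$$

These counts include every step taken before the first $\varepsilon$-stationary iterate.

### 3.1 Global Convergence Analysis

**Assumption 3.1.** On $\mathcal B$, the gradient $\nabla f$ is $L$-Lipschitz and $\|\nabla f\|\le L$.

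Under this assumption, $A$ and $g$ are Lipschitz on $\mathcal B$, and $\|g\|\le 3L/2$ there. The next lemma is proved in Section 7.2.

**Lemma 3.2.** Suppose Assumption 3.1 holds, and let $X\in\mathrm{St}^{0.5}$.

(i) We have $|\varphi(\Psi(X))-\varphi(X)|\le L\delta(X)^2$ and $|\varphi(X)-f(\mathrm P(X))|\le2L\delta(X)^2$.

(ii) If $Y=X-\alpha g(X)\in\mathrm{St}^{0.5}$ and $\delta(X)\le\alpha\|g(X)\|$, then $\varphi(Y)\le\varphi(X)-\alpha(1-4L\alpha)\|A(X)\|^2$.

(iii) The function $F=f\circ\mathrm P$ has a Lipschitz gradient on $\mathrm{St}^{0.5}$. For $Q\in\mathrm{St}$, we have $\|\nabla F(Q)\|\le2\|g(Q)\|$ and $\langle\nabla F(Q),g(Q)\rangle\ge\|g(Q)\|^2$.

Define

$$t_{\min}=\min\Big\{\frac13,\frac b{24L}\Big\},\qquad a=\min\Big\{\alpha_-,\frac{2t_{\min}}{3L},\frac{\lambda(1-\sigma)}{4L}\Big\},\qquad\kappa=\max\Big\{1,\alpha_+,\frac1a\Big\}.$$

**Lemma 3.3.** Under Assumption 3.1 the line search terminates, and for all $k$ we have $\delta_k\le\frac32t_k\le\frac12$, $t_k\ge t_{\min}$ and $a\le\alpha_k\le\alpha_+$. Consequently,

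$$e_k\le\kappa\|g_k\|\quad(k\in\mathcal G),\qquad e_k\le\kappa\delta_k\quad(k\in\mathcal C).\tag{3.1}$$

*Proof.* We use induction on $k$. A trial point is tested only when $\delta_k<\alpha_k\|g_k\|\le t_k$. By (2.2), its infeasibility is at most $t_k+t_k^2\le\frac43t_k$. A correction at least halves $\delta_k$. So the first bound is preserved.

By Lemma 3.2(i), $t_k$ is halved only if $\delta_k>b/(8L)$, which forces $t_k>b/(12L)$. This gives the second bound.

By Lemma 3.2(ii), a step size is reduced only if it exceeds $(1-\sigma)/(4L)$. This gives termination and $\alpha_k\ge a$. Finally, (3.1) follows from the switching test. ∎

We use the potential $\Phi_k=\varphi(X_k)+\frac b2\delta_k$. This type of potential and the two orders in the next theorem are due to Gratton and Toint [10].

**Theorem 3.4.** Suppose Assumption 3.1 holds, and let $D=\max_{\mathrm{St}}f-\min_{\mathrm{St}}f+2L+b/4$. Then

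$$K(\varepsilon)\le\frac{3D\kappa^2}{\sigma a\varepsilon^2},\qquad N(\varepsilon)\le\frac{8D\kappa}{b\varepsilon}.$$

Moreover, $e_k\to0$ and $\Phi_k$ converges.

*Proof.* By (2.1), a gradient step lowers $\varphi$ by at least $\frac{2\sigma}3\alpha_k\|g_k\|^2\ge bd_k^2$. By (2.2), it raises $\delta$ by at most $d_k^2$. A correction lowers $\frac b2\delta$ by at least $b\delta_k/4$. Hence

$$\Phi_k-\Phi_{k+1}\ge\begin{cases}\frac\sigma3\alpha_k\|g_k\|^2,&k\in\mathcal G,\\[2pt] \frac b8\delta_k,&k\in\mathcal C,\ t_{k+1}=t_k,\\[2pt] \frac b8\delta_k-L\delta_k^2,&k\in\mathcal C,\ t_{k+1}=t_k/2.\end{cases}\tag{3.2}$$

The third case occurs finitely often. Since $\delta_k\le\frac32t_k$, its terms $L\delta_k^2$ sum to at most $L/3$. Lemma 3.2(i) gives $\Phi_0\le\max_{\mathrm{St}}f+L/2+b/4$ and $\Phi_k\ge\min_{\mathrm{St}}f-L/2$. Therefore $\Phi_k$ converges, and

$$\frac{\sigma a}3\sum_{k\in\mathcal G}\|g_k\|^2+\frac b8\sum_{k\in\mathcal C}\delta_k\le D.\tag{3.3}$$

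Combining (3.3) with (3.1) proves the remaining claims. ∎

### 3.2 The Total Number of Newton–Schulz Iterations

**Assumption 3.5.** There is $\theta\in[\frac12,1)$ such that every stationary point $Q_*$ has a neighbourhood in $\mathrm{St}$ on which $|f(Q)-f(Q_*)|^\theta\le C\|g(Q)\|$.

This assumption concerns only the restriction of $f$ to $\mathrm{St}$. By Łojasiewicz's gradient inequality [14] and compactness, it holds whenever that restriction is real-analytic. It holds with $\theta=\frac12$ for PCA [15].

Put $q=1/\theta\in(1,2]$, and let $\mathcal V$ be the set of values of $f$ at stationary points. Finitely many of the neighbourhoods in Assumption 3.5 cover the stationary set. Each contains only one stationary value, and $\|g\|$ is bounded away from zero outside their union. Hence $\mathcal V$ is finite and

$$\operatorname{dist}(f(Q),\mathcal V)\le C\|g(Q)\|^q\qquad\text{for all }Q\in\mathrm{St}.\tag{3.4}$$

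The idea of the main theorem is as follows. When a correction is made at infeasibility $\delta$, the gradient is $O(\delta)$. By (3.4), the objective is then within $O(\delta^q)$ of a stationary value. By (3.2), new infeasibility arises only in proportion to further descent. So, unless the run moves on to another stationary value, the next correction is made at infeasibility $O(\delta^q)$, however many gradient steps come first.

**Theorem 3.6.** Suppose Assumptions 3.1 and 3.5 hold. Let $n_t=1+\lfloor\log_2(t_0/t_{\min})\rfloor$ and $0<\varepsilon\le1/3$.

(i) There is a constant $C$, independent of $\varepsilon$, $X_0$ and $\{\bar\alpha_k\}$, such that

$$N(\varepsilon)\le n_t\,|\mathcal V|\,\frac{\log\log(1/\varepsilon)}{\log(1/\theta)}+C.$$

(ii) For each run there is a constant $C'$, independent of $\varepsilon$, such that

$$N(\varepsilon)\le\frac{\log\log(1/\varepsilon)}{\log(1/\theta)}+C'.$$

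*Proof.* Let $k\in\mathcal C$. Then $Q_{k+1}=Q_k$ and $\delta_{k+1}\le\delta_k^2$, so Lemma 3.2(i) gives

$$|\Phi_{k+1}-f(Q_k)|\le2L\delta_{k+1}^2+\tfrac b2\delta_{k+1}\le(L+b)\delta_k^2.$$

By (3.1) and the Lipschitz continuity of $g$, we have $\|g(Q_k)\|\le C\delta_k$. Since $q\le2$, (3.4) yields $v_k\in\mathcal V$ with

$$|\Phi_{k+1}-v_k|\le C_1\delta_k^q,\tag{3.5}$$

where $C_1$ does not depend on the run.

Put $C_2=16C_1/b$, and call the correction $k$ *small* if $C_2\delta_k^{q-1}\le\frac12$. By (3.3), the number of corrections that are not small is bounded independently of the run. Sort the small corrections into classes according to the pair $(t_{k+1},v_k)$. There are at most $n_t|\mathcal V|$ classes.

Let $k<k'$ belong to the same class. None of the iterations $k+1,\dots,k'$ halves $t$. Therefore (3.2) and (3.5) give

$$\frac b8\delta_{k'}\le\Phi_{k+1}-\Phi_{k'+1}\le C_1\delta_k^q+C_1\delta_{k'}^q\le C_1\delta_k^q+\frac b{16}\delta_{k'}.$$

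Thus $\delta_{k'}\le C_2\delta_k^q$. The numbers $z_k=C_2^{1/(q-1)}\delta_k$ satisfy $z_k\le\frac12$ and $z_{k'}\le z_k^q$. If $k_0<k_1<\cdots$ are the members of one class, it follows that

$$e_{k_j}\le\kappa\delta_{k_j}\le C\,2^{-q^j}.\tag{3.6}$$

Each class therefore contributes at most $\log_q\log(1/\varepsilon)+C$ to $N(\varepsilon)$. This proves (i).

Part (ii) is trivial if $\mathcal C$ is finite. Otherwise, $\Phi_k$ converges, $\delta_k\to0$ and $\mathcal V$ is finite, so (3.5) shows that $v_k$ is eventually constant. So is $t_k$. Hence all but finitely many corrections lie in one class, and (3.6) gives (ii). ∎

**Remark 1.** By (2.3), iterating $\Psi$ from a fixed infeasible point of $\mathrm{St}^{0.5}$ takes $\log_2\log(1/\varepsilon)+O(1)$ iterations to reach $\delta\le\varepsilon$. For $\theta=\frac12$, Theorem 3.6(ii) gives the same count for the entire optimization. The proof also shows why one iteration per correction is enough: (3.5) needs a correction of order $q$, and $q\le2$.

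### 3.3 Local Convergence Rate Analysis

We next show that the omitted corrections do not worsen the convergence rate. The first result follows the usual Łojasiewicz argument [16, 17], applied to a second potential.

**Theorem 3.7.** Under Assumptions 3.1 and 3.5, $X_k$ converges to a stationary point $X_*$. The convergence is R-linear if $\theta=\frac12$. If $\theta>\frac12$, then $\|X_k-X_*\|=O(k^{-(1-\theta)/(2\theta-1)})$.

*Proof.* Let $f_*=\lim\Phi_k=\lim f(Q_k)$, which belongs to $\mathcal V$. Set $W_k=\varphi(X_k)+4L\delta_k^2-f_*$, so that $W_k\to0$.

For $k\in\mathcal C$, Lemma 3.2(i) gives $W_k-W_{k+1}\ge2L\delta_k^2$. For $k\in\mathcal G$, we have $\delta_{k+1}^2-\delta_k^2\le3d_k^3$, and (2.1) gives

$$W_k-W_{k+1}\ge(\sigma-18L\alpha_+d_k)\,\alpha_k\|A_k\|^2.\tag{3.7}$$

Using (3.1), (3.4) and Lemma 3.2(i), we obtain for all large $k$

$$W_k-W_{k+1}\ge ce_k^2,\qquad0\le W_k\le Ce_k^q,\qquad\|X_{k+1}-X_k\|\le Ce_k.\tag{3.8}$$

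If $W_k=0$ for such a $k$, then $e_k=0$ and the iterates remain at $X_k$. Otherwise, concavity gives

$$W_k^{1-\theta}-W_{k+1}^{1-\theta}\ge(1-\theta)W_k^{-\theta}(W_k-W_{k+1})\ge c\|X_{k+1}-X_k\|.$$

So $X_k$ converges to a point $X_*$ with $e(X_*)=0$, and $\|X_k-X_*\|\le CW_k^{1-\theta}$.

By (3.8), $W_{k+1}\le W_k-cW_k^{2\theta}$. For $\theta=\frac12$ this is a linear rate. For $\theta>\frac12$, convexity gives $W_{k+1}^{1-2\theta}\ge W_k^{1-2\theta}+c$, so $W_k=O(k^{-1/(2\theta-1)})$. ∎

**Theorem 3.8.** In Theorem 3.7, let $\theta=\frac12$. Suppose that $0<\mu\le L'$ and that, for all $Q\in\mathrm{St}$ near $X_*$ and all $\alpha\in[0,\alpha_+]$,

$$f(Q)-f(X_*)\le\frac{\|A(Q)\|^2}{2\mu},\qquad f(\mathrm P(Q-\alpha g(Q)))\le f(Q)-\alpha\Big(1-\frac{\alpha L'}2\Big)\|A(Q)\|^2.\tag{3.9}$$

Then

$$\limsup_{k\to\infty}\|X_k-X_*\|^{2/k}\le\rho:=1-2\sigma\mu\min\Big\{\alpha_-,\frac{2\lambda(1-\sigma)}{L'}\Big\}.$$

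Conditions (3.9) involve only the restriction of $f$ to $\mathrm{St}$. The number $\rho$ is the factor that they give for Armijo gradient descent with the exact polar retraction.

*Proof.* We may assume $e_k>0$ for all $k$. Fix a small $\eta\in(0,\min\{a,1\})$. Below, $k$ is large and $C$ is independent of $k$ and $\eta$. Call $k$ *regular* if $\delta_k\le\eta\|g_k\|$. Since $\eta<a$, a regular iteration is a gradient step.

Let $k$ be regular, with $\|g_k\|\le\eta$. For $\alpha\le\alpha_+$, put $Y=X_k-\alpha g_k$ and $Y'=Q_k-\alpha g(Q_k)$. These points are within $C\delta_k$ of each other and within $C\|g_k\|$ of $Q_k$. Lemma 3.2(iii) gives $|F(Y)-F(Y')|\le C\eta\|g_k\|^2$. Also, $\|A(Q_k)-A_k\|\le C\eta\|A_k\|$. With Lemma 3.2(i) and (3.9), this yields

$$\varphi(Y)-\varphi(X_k)\le-\Big[\alpha\Big(1-\frac{\alpha L'}2\Big)-C\eta\Big]\|A_k\|^2,\qquad W_k\le\frac{1+C\eta}{2\mu}\|A_k\|^2.$$

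All trial step sizes are at least $a$, and $t_k/\|g_k\|>\alpha_+$ for large $k$. Hence $\alpha_k\ge\min\{\alpha_-,2\lambda(1-\sigma)/L'\}-C\eta$. By (3.7),

$$W_{k+1}\le(\rho+C\eta)W_k.$$

Now let $k$ be irregular, and suppose $k,\dots,k+m\in\mathcal G$. By (3.8), there is $\rho_0<1$ with $e_{k+i}^2\le C\rho_0^i\delta_k^2/\eta^2$ for all $i\ge0$. By (2.2) and the switching test,

$$\frac{\delta_k}2\le\delta_k-\frac{C\delta_k^2}{\eta^2}\le\delta_{k+m}<\alpha_+e_{k+m}\le\frac{C\rho_0^{m/2}\delta_k}\eta.$$

Thus $m$ is bounded in terms of $\eta$. If $J_k$ corrections precede iteration $k$, then at most $C_\eta(J_k+1)$ irregular iterations precede it.

If $J_k\le\sqrt k$, the eventual monotonicity of $W_k$ gives $W_k\le(\rho+C\eta)^{k-O_\eta(\sqrt k)}$. If $J_k>\sqrt k$, then (3.6) and (3.8) give $W_k\le C\exp(-c\,2^{\sqrt k})$. Hence $\limsup W_k^{1/k}\le\rho+C\eta$. Let $\eta\to0$ and use $\|X_k-X_*\|^2\le CW_k$. ∎

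## 4 An inexact Riemannian stochastic gradient descent algorithm with few Newton–Schulz iterations

Let $f=\frac1M\sum_{i=1}^Mf_i$ and $g^i(X)=\operatorname{skew}(\nabla f_i(X)X^T)X$. In contrast to [1], our step size does not depend on the current sample, so the step is unbiased.

**Assumption 4.1.** Each $f_i$ satisfies Assumption 3.1. The step sizes are deterministic, with $0<\alpha_0\le1/(6L)$ and $\alpha_k/2\le\alpha_{k+1}\le\alpha_k$.

> **Algorithm 2 (IRSGD-StieFNS)**
>
> **Input:** $X_0$ with $\delta(X_0)\le\frac14$, and step sizes $\{\alpha_k\}$. Set $\tau_k=\frac14\sqrt{\alpha_k/\alpha_0}$.
>
> For $k=0,1,2,\dots$:
>
> 1. Draw $i_k$ uniformly and independently, and set $Y_k=X_k-\alpha_kg^{i_k}(X_k)$.
> 2. Set $X_{k+1}=\Psi(Y_k)$ if $\delta(Y_k)>\tau_{k+1}$, and $X_{k+1}=Y_k$ otherwise.

**Theorem 4.2.** Under Assumption 4.1, we have $\delta_k\le\tau_k$ for all $k$, and $Q_k=\mathrm P(X_k)$ satisfies

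$$\mathbb E[f(Q_{k+1})\mid X_0,\dots,X_k]\le f(Q_k)-\frac{\alpha_k}2\|g(Q_k)\|^2+C\alpha_k^2.\tag{4.1}$$

Suppose also that $\alpha_k=\Theta(k^{-\nu})$ with $0<\nu\le1$. Then, on every sample path, the number of Newton–Schulz iterations in the first $K$ steps is at most

$$\begin{cases}O(K^{1-3\nu/2}),&\nu<2/3,\\ O(\log K),&\nu=2/3,\\ \log\log K/\log(4-2/\nu)+O(1),&\nu>2/3.\end{cases}$$

*Proof.* Each step has length at most $\frac32L\alpha_k\le4\tau_k^2$. If $\delta_k\le\tau_k$, then (2.2) shows that $\delta\le\tau_k+16\tau_k^4\le\frac54\tau_k$ on the segment $[X_k,Y_k]$. If a correction follows, then

$$\delta_{k+1}\le\tfrac{25}{16}\tau_k^2\le4\tau_{k+1}^2\le\tau_{k+1}.\tag{4.2}$$

This proves $\delta_k\le\tau_k$ by induction.

By Lemma 3.2(iii),

$$\langle\nabla F(X_k),g(X_k)\rangle\ge\|g(Q_k)\|^2-C\delta_k\|g(Q_k)\|-C\delta_k^2\ge\tfrac12\|g(Q_k)\|^2-C\alpha_k.$$

Also, $f(Q_{k+1})=F(Y_k)\le F(X_k)-\alpha_k\langle\nabla F(X_k),g^{i_k}(X_k)\rangle+C\alpha_k^2$. Taking conditional expectations proves (4.1).

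Let $m<m'$ be consecutive indices whose iterates are produced by $\Psi$. By (2.2) and (4.2), $\tau_{m'}<4\tau_m^2+16\sum_{k=m}^{m'-1}\tau_k^4$. Hence

$$c\,(m')^{-\nu/2}\le m^{-\nu}+\sum_{k=m}^{m'-1}k^{-2\nu}.\tag{4.3}$$

If $\nu>2/3$, the right side is at most $Cm^{1-2\nu}$. So $m'\ge c\,m^{4-2/\nu}$ with $4-2/\nu>1$, which gives the third bound.

If $\nu\le2/3$ and $m,m'\in[T,2T]$ with $T$ large, then (4.3) gives $m'-m\ge cT^{3\nu/2}$. So $[T,2T]$ contains $O(T^{1-3\nu/2})$ corrections. Summing over dyadic $T\le K$ gives the other two bounds. ∎

**Remark 2.** Inequality (4.1) has the same form as the descent inequality for stochastic gradient descent with an exact retraction. For $\nu=\frac12$, summing it gives $\min_{k\le K}\mathbb E\|g(Q_k)\|^2=O(\log K/\sqrt K)$, with $O(K^{1/4})$ Newton–Schulz iterations.

Next suppose that $f-\min_{\mathrm{St}}f\le\|g\|^2/(2\mu)$ on a set $U\subset\mathrm{St}$. Then

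$$u_k=\mathbb E\big[(f(Q_k)-\min\nolimits_{\mathrm{St}}f)\,\mathbf 1\{Q_0,\dots,Q_k\in U\}\big]$$

satisfies $u_{k+1}\le(1-\mu\alpha_k)u_k+C\alpha_k^2$. With $\alpha_k=2/(\mu(k+k_0))$ and $k_0$ large, induction gives $u_K=O(1/K)$. This rate is obtained with at most $\log_2\log K+O(1)$ Newton–Schulz iterations.

## 5 Lower bounds

In this section, a *run* is any sequence built from two operations:

- a gradient step $X\mapsto X-\alpha g(X)$;
- a correction $X\mapsto\Psi^j(X)$ with $1\le j\le\infty$, where $\Psi^\infty=\mathrm P$.

A correction counts once, whatever $j$ is. The order of the operations and the step sizes may be chosen with full knowledge of $f$ and $\varepsilon$. The corrections divide a run into *phases* of gradient steps, some of which may be empty.

Both examples have $p=1$. Then $E(x)=\|x\|^2-1$, corrections multiply $x$ by a positive scalar, and

$$g(x)=\tfrac12\|x\|^2\,\Pi_x\nabla f(x),\tag{5.1}$$

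where $\Pi_x$ is the orthogonal projector onto $x^\perp$. In both we take $f=hf_0$ with a small constant $h\in(0,1]$. We write $g_0$ for the field of $f_0$ and $\beta=h\alpha$, so that a gradient step is $x^+=x-\beta g_0(x)$.

### 5.1 Objectives with a Łojasiewicz Exponent

**Theorem 5.1.** Let $\theta\in[\frac12,1)$ and $0<\alpha'\le\alpha_+$. There are $x_0\in\mathrm{St}(1,2)$ and a function $f$, satisfying Assumption 3.1 with $L=1$ and Assumption 3.5 with exponent $\theta$, with the following property. Every run from $x_0$ with step sizes in $[\alpha',\alpha_+]$ makes at least

$$\frac{\log\log(1/\varepsilon)}{\log(1/\theta)}-C$$

corrections before it reaches an $\varepsilon$-stationary point. The constant $C$ is independent of the run and of $\varepsilon\in(0,1/3]$. If $1/(1-\theta)$ is an even integer, then $f$ is a polynomial.

With $\alpha'=a$, this class of runs contains those of Algorithm 1. So Theorem 3.6(ii) is sharp up to its additive constant.

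*Proof.* Let $m=1/(1-\theta)\ge2$, so that $q=m/(m-1)$. Write $x=(z,y)$, and put

$$f_0(x)=\frac{|y|^m}m-c_0E(x)\,y,\qquad\beta'=h\alpha',\qquad c_0^2=\frac{16\cdot8^m}{\beta'},\qquad\omega=\frac{\beta'}{16\cdot2^m}=\frac{4^m}{c_0^2}.$$

Since $hc_0=O(\sqrt h)$, we can fix $h$ so that $L=1$ is valid and $h\alpha_+\le1/(2m)$.

On the circle, $f_0=|y|^m/m$ and $\|g_0\|=\frac12|z||y|^{m-1}$. The exponent is therefore $\theta$ at $y=0$ and $\frac12$ at $z=0$, so Assumption 3.5 holds.

Take $x_0=(\sqrt{1-y_0^2},y_0)$, with $y_0>0$ sufficiently small in terms of $m$ and $c_0$. Define

$$w=y^{m-1}-c_0E,\qquad S=\{x:z>0,\ 0<y\le y_0\|x\|,\ |E|\le\tfrac14,\ c_0|E|\le y^{m-1}\}.$$

On $S$ we have $y\le2y_0$ and $0\le w\le2y^{m-1}$, and both $z^2$ and $\|x\|^2$ lie in $[\frac12,2]$.

*Step 1: one gradient step from $S$.* By (5.1), $g_0(x)=\frac12zw\,(-y,z)$. Hence $y^+=y-\Delta$, where $\Delta=\frac12\beta z^2w\le\beta w\le y/2$. Also $z^+\ge z$ and $E^+-E=\frac12\beta\|x\|^2w\Delta$, so

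$$\tfrac14\beta'w\Delta\le E^+-E\le w\Delta.\tag{5.2}$$

It follows that

$$w^+\ge w-(m-1)\Delta-c_0w\Delta\ge w(1-m\beta-c_0y_0)\ge0.$$

Thus $x^+\in S$ whenever $c_0E^+\ge-(y^+)^{m-1}$.

*Step 2: one phase.* Suppose a phase starts at a point with

$$z>0,\qquad0<y=u\le y_0\|x\|,\qquad|E|\le\min\{\tfrac14,\omega u^m\}.\tag{5.3}$$

Consider first the steps taken from points with $y\ge u/2$. By induction and (5.2), the starting point and the points produced by these steps satisfy $y\ge u/4$ and $|E|\le\omega u^m+2u^m\le3u^m$. For small $y_0$ this gives $c_0|E|\le\frac12y^{m-1}$. So these points lie in $S$ and satisfy $w\ge\frac12y^{m-1}$.

If $y$ falls below $u/2$, then by (5.2) the value of $E$ has increased by at least

$$\tfrac14\beta'\cdot\tfrac12(u/2)^{m-1}\cdot(u/2)=2\omega u^m.$$

So $E\ge\omega u^m>0$ for the rest of the phase. By Step 1 the iterates stay in $S$, and hence $y^{m-1}\ge c_0\omega u^m$. In all cases, the whole phase lies in $S$ and satisfies $y\ge c\,u^q$.

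*Step 3: counting corrections.* A correction from $x\in S$ preserves the direction of $x$. It produces a point with second coordinate $u\in[y/2,1]$ and infeasibility at most

$$E(x)^2\le(2u)^{2m-2}/c_0^2\le\omega u^m.$$

Hence (5.3) holds at the start of every phase. By induction, all iterates reached with at most $N$ corrections satisfy $\log(1/y)\le Cq^N$.

On $S$ we have $\|g\|\ge hw/4$. An $\varepsilon$-stationary point of $S$ therefore satisfies $y^{m-1}=w+c_0E\le C\varepsilon$. This forces $q^N\ge c\log(1/\varepsilon)$. ∎

### 5.2 Objectives with a Lipschitz Gradient

Small step sizes create little infeasibility, so corrections can be traded for additional gradient steps. The next theorem limits this trade. Its constants, like those of Theorem 3.4, do not depend on the dimension.

**Theorem 5.2.** For each $\alpha_+>0$ there is $c>0$ with the following property. For every sufficiently small $\varepsilon$, there are $n=O(\log(1/\varepsilon))$, a point $x_0\in\mathrm{St}(1,n)$, and a function $f$ satisfying Assumption 3.1 with $L=1$, such that the following holds. If a run from $x_0$ with step sizes in $(0,\alpha_+]$ reaches an $\varepsilon$-stationary point after $K$ gradient steps and $N$ corrections, then

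$$K\ge c\,\varepsilon^{-2}\qquad\text{and}\qquad K(N+1)\ge c\,\varepsilon^{-3}.$$

The example is a long valley in which barriers appear once the iterate drifts off the sphere. As in Whitney's example [18], the valley follows an approximate snowflake curve. We use a lacunary helix of the kind familiar from snowflake embeddings [19].

For an integer $J\ge1$, put $r=2^{-J}$, $\ell=r/1000$, $Z^2=\sum_{j=0}^J4^{-j}$, and

$$\gamma(s)=Z^{-1}\big(2^{-j}\exp(\mathrm i\,4^jrs)\big)_{j=0}^J\in\mathbb C^{J+1}=\mathbb R^n,\qquad|s|\le\frac1{2r}.$$

This curve lies on the unit sphere. Let $T$ be the set of points within distance $5\ell$ of $\{\gamma(s):|s|\le1/(3r)\}$. The following lemma is proved in Section 7.3.

**Lemma 5.3.** (i) Each $x$ in a neighbourhood of $T$ has a unique nearest point $\gamma(s(x))$ on the curve. The function $s$ is smooth and depends only on $x/\|x\|$. Its gradient is a positive multiple of $\gamma'(s(x))$, is orthogonal to $x$, and has norm in $[0.99,1.02]$.

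(ii) If $|s_0|\le1/(3r)$, $\|x-\gamma(s_0)\|\le5\ell$ and $\langle x,\gamma'(s_0)\rangle\le0$, then $s(x)\le s_0$.

(iii) There is $f_0:\mathbb R^n\to\mathbb R$ whose value and gradient agree on $T$ with those of

$$-\ell\,s(x)+2\ell\,E(x)\sin\frac{s(x)}\ell+\frac12\|x-\gamma(s(x))\|^2.\tag{5.4}$$

It satisfies Assumption 3.1 with an absolute constant.

*Proof of Theorem 5.2.* Let $x_0=\gamma(0)$. Choose $h$, depending only on $\alpha_+$, so that $L=1$ is valid and $\beta\le\beta_0$ always holds, where $\beta_0\le1/34$ is a small absolute constant. Then choose $J$ so that $5\varepsilon<h\ell\le10\varepsilon$.

Put $v=x/\|x\|-\gamma(s(x))$ and $H=-\ell+2E\cos(s/\ell)$. By (5.1) and (5.4),

$$g_0(x)=\tfrac12\|x\|^2\,(H\nabla s+\Pi_xv)\qquad(x\in T),\tag{5.5}$$

and $\nabla s$ is orthogonal to both $v$ and $\Pi_xv$. Define

$$R=\{x\in T:|s(x)|\le1/(4r),\ \|v\|\le\ell,\ |E|\le2\ell\}.$$

No point of $R$ is $\varepsilon$-stationary. Indeed, $|E|\le\varepsilon\le\ell/4$ implies $|H|\ge\ell/2$, and then $\|g\|\ge h\ell/5>\varepsilon$. So the run must leave $R$, and we follow it up to its first exit. Corrections preserve $R$, $s$ and $v$, and every phase starts with $|E|\le4\ell^2$.

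*Step 1: the run stays in the valley.* On $R$ we have $\|x-\gamma(s(x))\|\le3\ell$ and $\|g_0\|\le4\ell$. A gradient step therefore has length at most $\ell/2$ and stays in $T$. It changes $s$ by at most twice its length.

Radial projection onto the unit ball is nonexpansive, and $\|\Pi_xv\|^2=\|v\|^2-\|v\|^4/4$. Hence

$$\|v^+\|^2\le\Big\|v-\frac{\beta g_0}{\|x\|}\Big\|^2\le\Big(1-\frac\beta2\Big)\|v\|^2+17\beta^2\ell^2\le\ell^2.$$

Also $E^+-E=\beta^2\|g_0\|^2$, and (2.1) gives $f_0(x^+)\le f_0(x)-(\frac23\beta-C\beta^2)\|g_0\|^2$. For small $\beta_0$ it follows that

$$f_0(x^+)+E(x^+)\le f_0(x)+E(x).\tag{5.6}$$

*Step 2: progress stops once $E\ge\ell$.* Suppose a phase contains an iterate with $E\ge\ell$. Let $s_1$ and $E_1\le\ell+\ell^2$ be the values of $s$ and $E$ at the first such iterate. For the rest of the phase, $E\ge E_1$.

There is an interval $I\subset[s_1,s_1+9\ell]$ of length $2\ell$ on which $\cos(s/\ell)\ge\frac12$. When $s(x)\in I$ we have $H\ge0$, so $\langle x^+,\gamma'(s(x))\rangle\le0$ by (5.5). Lemma 5.3(ii) then gives $s(x^+)\le s(x)$. Since a step changes $s$ by at most $\ell$, the phase cannot cross $I$. Thus $s\le s_1+9\ell$.

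On $T$ we have $|f_0+\ell s|\le C\ell^2$, so (5.6) gives

$$0\le E-E_1\le\ell(s-s_1)+C\ell^2.$$

Therefore $|s-s_1|\le C\ell$ and $E\le\ell+C\ell^2\le2\ell$ for the rest of the phase. Consequently, the run can leave $R$ only by reaching $|s|>1/(4r)$.

*Step 3: counting.* Each gradient step changes $s$ by at most $\ell$, so $K\ge1/(4r\ell)$.

Consider a phase with $K_i\ge1$ gradient steps. By (2.2), the squared lengths of its steps taken from points with $E<\ell$ sum to at most $2\ell$. By the Cauchy–Schwarz inequality and Step 2, the phase changes $s$ by at most

$$2\sqrt{2\ell K_i}+C\ell\le C\sqrt{\ell K_i}.$$

There are at most $N+1$ phases, so

$$\frac1{4r}\le C\sum_i\sqrt{\ell K_i}\le C\sqrt{\ell K(N+1)}.$$

Since $r=1000\ell$ and $\ell\le10\varepsilon/h$, both bounds follow. ∎

## 6 Conclusion and future work

For real-analytic objectives, gradient descent on the Stiefel manifold needs only $O(\log\log(1/\varepsilon))$ Newton–Schulz iterations in total. For step sizes in a fixed interval, the sharp leading constant is $1/\log(1/\theta)$. For objectives that only have a Lipschitz gradient, the worst-case number is $\Theta(1/\varepsilon)$ when $O(\varepsilon^{-2})$ gradient steps are allowed.

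These results count corrections, and we make no claim about running time. Forming $g$ costs the same order of arithmetic as applying $\Psi$, and each evaluation of $\varphi$ needs a gradient. The lower bounds apply to the runs defined in Section 5. Extensions to momentum and quasi-Newton directions, and lower bounds in the stochastic setting, are left open.

## 7 Appendix

### 7.1 Proof of Lemma 2.1

Identity (2.2) follows from $X^T(\Omega+\Omega^T)X=0$.

Since $\Psi(X)=X(I-E/2)$, its Gram matrix is $(I+E)(I-E/2)^2=I-\frac34E^2+\frac14E^3$. Together with $\|E\|_2\le\frac12$, this gives (2.3). The matrix $I-E/2$ is positive definite and commutes with $X^TX$, so the polar factor is unchanged.

The last two bounds follow from $|\varsigma-1|\le|\varsigma^2-1|$ for each singular value $\varsigma$ of $X$, and from $\|X\|_2\le\frac54$. ∎

### 7.2 Proof of Lemma 3.2

Let $\Lambda(X)=X^T\nabla f(X)$ and $\delta=\delta(X)$. On $\mathcal B$, we have $\|\Lambda\|\le\frac54L$, and $\Lambda$ is $\frac94L$-Lipschitz.

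(i) Observe that $\varphi(X)=f(X)+\langle\nabla f(X),\Psi(X)-X\rangle$. Hence $|f(\Psi(X))-\varphi(X)|\le\frac L2(\frac58\delta)^2$. By (2.3), $|\varphi(\Psi(X))-f(\Psi(X))|\le\frac58L\delta^2$. Adding these gives the first bound.

Now apply that bound along the sequence $\Psi^j(X)\to\mathrm P(X)$. Since $\varphi=f$ on $\mathrm{St}$ and $\delta^2+\delta^4+\delta^8+\dots\le2\delta^2$, the second bound follows.

(ii) Let $g=g(X)$ and $d=\alpha\|g\|\ge\delta$. By (2.1) and (2.2),

$$\begin{aligned}\varphi(Y)-\varphi(X)&=f(Y)-f(X)-\tfrac12\langle\Lambda(Y),\alpha^2g^Tg\rangle-\tfrac12\langle\Lambda(Y)-\Lambda(X),E(X)\rangle\\&\le-\alpha\|A(X)\|^2+\big(\tfrac12+\tfrac58+\tfrac98\big)Ld^2.\end{aligned}$$

The claim follows from $d^2\le\frac32\alpha^2\|A(X)\|^2$.

(iii) The map $\mathrm P$ is smooth on matrices of full column rank. So $\nabla F$ is locally Lipschitz there, and hence Lipschitz on the compact set $\mathrm{St}^{0.5}$.

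At $Q\in\mathrm{St}$, the derivative of $\mathrm P$ is the orthogonal projector onto the tangent space. Let $U_1=Q\operatorname{skew}(Q^T\nabla f(Q))$ and $U_2=(I-QQ^T)\nabla f(Q)$, which are orthogonal to each other. Then $\nabla F(Q)=U_1+U_2$ and $g(Q)=U_1+\frac12U_2$. Both inequalities follow. ∎

### 7.3 Proof of Lemma 5.3

We use the dimension-free $C^{1,1}$ Whitney extension theorem [20, 21] in the following form. Suppose that $u:T\to\mathbb R$ and $G:T\to\mathbb R^n$ satisfy

$$|u(y)-u(x)-\langle G(x),y-x\rangle|\le B\|x-y\|^2,\qquad\|G(x)-G(y)\|\le B\|x-y\|\tag{7.1}$$

for all $x,y\in T$. Then $u$ extends to a function on $\mathbb R^n$ whose gradient equals $G$ on $T$ and is $CB$-Lipschitz. Here and below, all constants are absolute.

Direct differentiation gives $\|\gamma'\|=1$, $\|\gamma''\|\le r^{-1}$ and $\|\gamma'''\|\le r^{-2}$.

For $\zeta=r|s-s'|\le1$, take the largest $j\le J$ with $4^j\zeta\le1$. Since $Z^2\le\frac43$, the $j$th coordinate alone gives

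$$\|\gamma(s)-\gamma(s')\|^2\ge\tfrac34\,4^{-j}\cdot4\sin^2(4^j\zeta/2)\ge\tfrac23\,4^j\zeta^2.$$

Either $j=J$ or $4^j\zeta>\frac14$. Therefore

$$\|\gamma(s)-\gamma(s')\|^2\ge\tfrac16\min\{|s-s'|^2,\ r|s-s'|\}.\tag{7.2}$$

Let $\|x-\gamma(s_0)\|\le10\ell$ with $|s_0|\le1/(3r)$. By (7.2), every minimizer of $\psi(s)=\frac12\|x-\gamma(s)\|^2$ satisfies $|s-s_0|<50\ell$. On this interval,

$$\psi'(s)=-\langle x,\gamma'(s)\rangle,\qquad\psi''(s)=1-\langle x-\gamma(s),\gamma''(s)\rangle\ge0.94.$$

This proves uniqueness of the minimizer and part (ii).

The minimizer maximizes $\langle x,\gamma(s)\rangle$, so it depends only on $x/\|x\|$ and satisfies $\langle x,\gamma'(s)\rangle=0$. The implicit function theorem gives

$$\nabla s=\frac{\gamma'(s)}{1-\langle x-\gamma(s),\gamma''(s)\rangle},$$

where the denominator lies in $[0.99,1.01]$. This proves (i). Differentiating once more gives $\|\nabla^2s\|_2\le C/r$.

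Let $u$ be the function (5.4). On the tube of radius $10\ell$ we have $|E|\le C\ell$, and the gradient of the last term of (5.4) is $x-\gamma(s(x))$. The bounds above then give $\|\nabla u\|\le C\ell$ and $\|\nabla^2u\|_2\le C$ on this tube.

We check (7.1) for $x,y\in T$, with $G=\nabla u$. If $\|x-y\|\le5\ell$, the segment $[x,y]$ lies in the larger tube, and Taylor's theorem applies.

If $\|x-y\|>5\ell$, then $\|\gamma(s(x))-\gamma(s(y))\|\le3\|x-y\|$. By (7.2),

$$r|s(x)-s(y)|\le\max\{r^2,54\|x-y\|^2\}\le C\|x-y\|^2.$$

Hence $|u(x)-u(y)|\le C\|x-y\|^2$. Also $\|G(x)\|+\|G(y)\|\le C\ell\le C\|x-y\|$. So (7.1) holds with an absolute constant.

The extension $f_0$ has a $C$-Lipschitz gradient, and $\|\nabla f_0(\gamma(0))\|\le C\ell$. Its gradient is therefore bounded on $\mathcal B$ by an absolute constant, which proves (iii). ∎

## References

[1] Y. Su and W. Huang. An inexact Riemannian gradient descent algorithm on the Stiefel manifold with one Newton-Schulz iteration. arXiv:2608.22774, 2026.

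[2] P.-A. Absil, R. Mahony and R. Sepulchre. *Optimization Algorithms on Matrix Manifolds*. Princeton University Press, 2008.

[3] P. Ablin and G. Peyré. Fast and accurate optimization on the orthogonal manifold without retraction. *AISTATS*, 2022.

[4] P. Ablin, S. Vary, B. Gao and P.-A. Absil. Infeasible deterministic, stochastic, and variance-reduction algorithms for optimization under orthogonality constraints. *J. Mach. Learn. Res.* 25, 2024.

[5] X. Xiong, B. Gao and P.-A. Absil. A second-order method landing on the Stiefel manifold via Newton–Schulz iteration. arXiv:2605.02838, 2026.

[6] Y. Zeng, Q. Deng, D. Ge and Y. Ye. Infeasible momentum orthogonalized methods for optimization on the Stiefel manifold. arXiv:2610.41406, 2026.

[7] N. Xiao, X. Liu and Y. Yuan. A penalty-free infeasible approach for a class of nonsmooth optimization problems over the Stiefel manifold. arXiv:2103.03514, 2021.

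[8] A. Javaloy and A. Vergari. An embarrassingly simple way to optimize orthogonal matrices at scale. arXiv:2602.14656, 2026.

[9] N. I. M. Gould and Ph. L. Toint. Nonlinear programming without a penalty function or a filter. *Math. Program.* 122, 2010.

[10] S. Gratton and Ph. L. Toint. ADSWITCH: A simple first-order algorithm for full-rank equality-constrained optimization. arXiv:2510.16390, version of September 2026.

[11] M. Mahdavi, T. Yang, R. Jin, S. Zhu and J. Yi. Stochastic gradient descent with only one projection. *NIPS*, 2012.

[12] T. Yang, Q. Lin and L. Zhang. A richer theory of convex constrained optimization with reduced projections and improved rates. *ICML*, 2017.

[13] N. Xiao, X. Liu and Y. Yuan. A class of smooth exact penalty function methods for optimization problems with orthogonality constraints. *Optim. Methods Softw.* 37, 2022.

[14] S. Łojasiewicz. *Ensembles semi-analytiques*. IHES notes, 1965.

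[15] H. Liu, A. M.-C. So and W. Wu. Quadratic optimization with orthogonality constraint: explicit Łojasiewicz exponent and linear convergence of retraction-based line-search and stochastic variance-reduced gradient methods. *Math. Program.* 178, 2019.

[16] P.-A. Absil, R. Mahony and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16, 2005.

[17] H. Attouch and J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Math. Program.* 116, 2009.

[18] H. Whitney. A function not constant on a connected set of critical points. *Duke Math. J.* 1, 1935.

[19] P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France* 111, 1983.

[20] J. C. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. *J. Differential Geom.* 8, 1973.

[21] D. Azagra, E. Le Gruyer and C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\mathrm{conv}}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Funct. Anal.* 274, 2018.
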